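\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Sharp Bounds on the Number of Waiting Intervals\\ for a Startup with Arriving and Departing Competitors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leung and Li (2017) describe the entry decision of a startup facing early termination and one future competitor by a cancellation threshold and an entry threshold. We keep their lognormal price and affine cash flows, and let up to $n$ competitors arrive and depart after entry according to a Markov chain. When competitors move one at a time, we prove that the prices at which the firm waits form at most $n+1$ intervals, and that this bound is attained for every $n$. The value function is then the maximum of finitely many smooth-fit solutions. In particular, the two-threshold description fails for some parameters of the original model. For two ranges of its parameters we prove that description, with an exact criterion for the existence of distinct thresholds and with uniqueness. When competitors never leave but may arrive in groups, the largest possible number of waiting intervals is of order $n^2$.
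\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 60G40, 60J27, 91G50, 91G80

\section{Introduction}

A young firm spends money long before it earns any. Its founders can launch, give up, or keep paying for development while they watch the market, and the project may be ended by outside events in the meantime. The usual advice is to launch once the price is high enough and to give up once it is low enough.

Competition complicates this advice. After the launch, rivals come and go, and each market structure has its own abandonment price. Near each of these prices, a little more information may be worth paying for. The firm may therefore prefer to launch at one price and to wait at a higher one.

In this paper, we determine how often such reversals can occur. Our starting point is the model of \citet{LL}, which has a lognormal price, affine cash flows, an exponential termination time and a single competitor. Their solution of the entry problem (Proposition 4.1 there) says that the firm waits on one interval, whose endpoints solve four nonlinear equations. Their proof derives the equations from a postulated strategy, and does not address existence, uniqueness or optimality. They also propose sequential arrivals and departures of competitors as a topic for further work. We treat that extension, with the number of competitors following a Markov chain on $\{0,\dots,n\}$ that starts from $0$ when the firm enters.

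Our main result, Theorem \ref{thm-main}, solves the entry problem when competitors arrive and depart one at a time. There are at most $n+1$ waiting intervals, whatever the transition rates and the ordering of the profits, and the value function is the maximum of a finite list of smooth-fit solutions. Theorem \ref{thm-sharp} shows that $n+1$ intervals do occur. The case $n=1$ is a counterexample to the two-threshold solution as originally stated. That solution is correct if the competitor does not raise the abandonment threshold, or if the termination rate is at least the arrival rate, provided an explicit inequality holds. If the inequality fails in these cases, the firm never waits (Proposition \ref{prop-one}). Finally, the bound $n+1$ depends on competitors moving singly. If they never leave but may arrive in groups, the maximal number of waiting intervals grows quadratically (Theorem \ref{thm-batch}).

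In the literature, two-boundary problems with a running cost arise for the installment options of \citet{Kimura} and in the invest-or-exit model of \citet{Kwon}. \citet{DMV} show that a choice between two projects can disconnect the investment region, and our example with $n+1$ intervals uses their observation that a convex kink in the payoff induces waiting. \citet{OP} characterize abandonment values under regime switching by variational inequalities. For the general theory of one-dimensional stopping, see \citet{DK} and \citet{LZ}. Closest in method, \citet{CM} assume that the set where waiting is locally profitable is a finite union of intervals, and construct from it a continuation region with no more components than that set. We follow the same reduction. In our problem the set depends on the solution of a coupled free-boundary system, and our contribution is the sharp count of its components. The count combines two classical ideas: nodal domains \citep{CH}, and the link between non-crossing planar paths and variation diminishing \citep{Karlin,Fomin}.

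Section \ref{sect-form} sets up the model. Sections \ref{sect-exit} and \ref{sect-entry} treat abandonment and entry. Section \ref{sect-sen} studies how the two risks shape the waiting region, and Section \ref{sect-end} lists open questions. The Appendix contains the proofs.

\section{Problem Formulation}\label{sect-form}

The price follows $dX_t=\mu X_t\,dt+\sigma X_t\,dB_t$ and cash flows are discounted at rate $\rho$. We assume throughout that $\rho>\mu>0$ and $\sigma>0$, and write
\[
L\phi(x)=\tfrac12\sigma^2x^2\phi''(x)+\mu x\phi'(x).
\]
For $s>\mu$, let $p_1(s)<0$ and $p_2(s)>1$ be the roots of $\frac12\sigma^2p(p-1)+\mu p=s$.

After entry, the number of competitors is a Markov chain $N$ on $\{0,\dots,n\}$, $n\ge1$, independent of $B$. It jumps from $i$ to $j\neq i$ at rate $\theta_{ij}\ge0$. Put
\[
\theta_i=\sum_{j\ne i}\theta_{ij},\qquad (Qv)_i=\sum_{j\ne i}\theta_{ij}(v_j-v_i).
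\]
We say that competitors move \emph{one at a time} if $\theta_{ij}=0$ whenever $|i-j|>1$. In state $i$ the profit rate is $f_i(x)=\alpha_ix-\beta_i$, with $\alpha_i,\beta_i>0$. The value of the operating firm is
\begin{equation}\label{defV}
V_i(x)=\sup_\tau\E_{x,i}\left[\int_0^\tau e^{-\rho t}f_{N_t}(X_t)\,dt\right],
\end{equation}
where $\tau$ ranges over the stopping times of $(B,N)$.

Before entry, the firm pays $c(x)=c_1x+c_0$ per unit time, with $c_0,c_1>0$. The project is terminated at an independent exponential time of rate $\lambda>0$, which amounts to discounting at $r=\rho+\lambda$. Entry yields $V_0$ and cancellation yields zero. Since $V_0\ge0$, the pre-entry value is
\begin{equation}\label{defpsi}
\psi(x)=\sup_\tau\E_x\left[-\int_0^\tau e^{-rt}c(X_t)\,dt+e^{-r\tau}V_0(X_\tau)\right],
\end{equation}
where $\tau$ ranges over the stopping times of $B$, and stopping means cancelling if $V_0(X_\tau)=0$. The \emph{waiting region} is $W=\{\psi>V_0\}$, and its connected components are the \emph{waiting intervals}.

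The model of \citet{LL} is the case $n=1$, $\theta_{10}=0$. In their notation, $\lambda=\lambda_1$, $\theta_{01}=\lambda_2$, $f_0(x)=x-K$, $f_1(x)=\alpha x-\beta$, $V_0=V$ and $V_1=\widetilde V$.

\section{Optimal Abandonment Timing Problem}\label{sect-exit}

We begin with the operating firm, for which threshold strategies are always optimal. For $s>\mu$, define
\[
S_sg(x)=\sup_\tau\E_x\left[\int_0^\tau e^{-st}g(X_t)\,dt\right].
\]
Let $\mathcal D$ be the class of functions $\phi$ on $(0,\infty)$ that have a locally Lipschitz derivative and satisfy $|\phi(x)|\le C(1+x)$ for some $C$.

\begin{proposition}\label{prop-exit}
For arbitrary rates, each $V_i$ is convex, nondecreasing and in $\mathcal D$. There are $a_i\in(0,\infty)$ such that $\{V_i=0\}=(0,a_i]$, and it is optimal to abandon as soon as $X_t\le a_{N_t}$. Moreover,
\begin{equation}\label{odeV}
(L-\rho)V_i+(QV)_i+f_i=0\qquad\text{on }(a_i,\infty).
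\end{equation}
The vector $V$ is the fixed point of the map
\begin{equation}\label{fixed}
v\longmapsto\Big(S_{\rho+\theta_i}\Big(f_i+\sum_{j\ne i}\theta_{ij}v_j\Big)\Big)_{0\le i\le n},
\end{equation}
which is a contraction on continuous functions with the norm $\max_i\sup_x|v_i(x)|/(1+x)$.
\end{proposition}

In the original model, $a_0$ and $a_1$ are the thresholds $a^*$ and $\widetilde a^*$ of \citet{LL}. We make no assumption on the order of the $a_i$.

\section{Optimal Entry Timing Problem}\label{sect-entry}

The instantaneous gain from postponing the decision is $(L-r)V_0-c$. By \eqref{odeV}, its right-continuous version is
\begin{equation}\label{defh}
h(x)=\begin{cases}-c(x)&\text{if }x<a_0,\\
-f_0(x)-\lambda V_0(x)-(QV)_0(x)-c(x)&\text{if }x\ge a_0.\end{cases}
\end{equation}
With $q_i=p_i(r)$, the solutions of $(L-r)J=c$ are
\begin{equation}\label{defJ}
J(x)=D_1x^{q_1}+D_2x^{q_2}-\frac{c_1x}{r-\mu}-\frac{c_0}{r}.
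\end{equation}
The smooth-fit system for $D_1,D_2$ and $0<l<u<\infty$ is
\begin{equation}\label{fit}
J(l)=V_0(l),\quad J'(l)=V_0'(l),\quad J(u)=V_0(u),\quad J'(u)=V_0'(u).
\end{equation}
Finally, let
\[
n^*=\min\{i:\ \theta_i\le\lambda\ \text{ or }\ i=n\}\le n.
\]

\begin{theorem}\label{thm-main}
Suppose that competitors move one at a time.

(i) The set $\{h>0\}$ is bounded and has $d\le n^*+1$ components. Denote by $G_0,\dots,G_d$ the components of $\{h\le0\}$, from left to right.

(ii) The waiting region contains $\{h>0\}$, is bounded away from $0$ and $\infty$, and consists of at most $d\le n+1$ intervals. It is empty if and only if $h\le0$. It is optimal to stop at $\tau^*=\inf\{t\ge0:X_t\notin W\}$, cancelling if $X_{\tau^*}\le a_0$ and entering otherwise.

(iii) Let $0\le j<k\le d$. If \eqref{fit} has a solution with $l\in G_j$ and $u\in G_k$, let $F_{jk}$ equal $J$ on $(l,u)$ and $V_0$ elsewhere. This function does not depend on the solution chosen. If there is no such solution, let $F_{jk}=V_0$. Then
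\begin{equation}\label{formula}
\psi=\max\big\{V_0,\ F_{jk}:\ 0\le j<k\le d\big\}.
\end{equation}
\end{theorem}

Formula \eqref{formula} involves at most $(n+1)(n+2)/2$ smooth-fit candidates, and so at most three in the original model. Only the lowest waiting interval can end in cancellation. From any other, the firm enters either when the price rises to the upper endpoint or when it \emph{falls} to the lower one.

We now return to the original model. The four equations of \citet{LL} for the cancellation and entry thresholds $c^*$ and $e^*$ are
\begin{equation}\label{LLsys}
J(c^*)=J'(c^*)=0,\qquad J(e^*)=V_0(e^*),\qquad J'(e^*)=V_0'(e^*).
\end{equation}

\begin{proposition}\label{prop-one}
Let $n=1$ and $\theta_{10}=0$. Suppose that $a_0\ge a_1$ or $\theta_{01}\le\lambda$.

(I) If $c(a_0)<\beta_0-\alpha_0a_0-\theta_{01}V_1(a_0)$, then \eqref{LLsys} has exactly one solution with $0<c^*<e^*$. It satisfies $c^*<a_0<e^*$ and $W=(c^*,e^*)$, and $\psi=J$ on $W$.

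(II) Otherwise, \eqref{LLsys} has no solution with $0<c^*<e^*$, and $\psi=V_0$.
\end{proposition}

The condition $a_0\ge a_1$ is case (I) in the abandonment analysis of \citet{LL}. Their solution can thus miss a second waiting interval only when the competitor both raises the abandonment threshold and arrives at a rate above the termination rate.

\section{Sensitivity Analysis}\label{sect-sen}

\subsection{Early Termination}

\citet{LL} observe numerically that $c^*$ rises and $e^*$ falls with the termination rate. The following statement proves this, and does not depend on the shape of the waiting region.

\begin{corollary}\label{cor-lambda}
For arbitrary rates, $\psi$ is nonincreasing in $\lambda$, and $W$ is nonincreasing in $\lambda$ with respect to inclusion.
\end{corollary}

Termination risk also limits the number of intervals, through $n^*$. In Theorem \ref{thm-main}, a state that is left at a rate of at most $\lambda$ makes all higher states irrelevant to the bound.

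\subsection{Competition Risk}

Fast arrivals with widely separated effects produce the most fragmented waiting region that Theorem \ref{thm-main} permits.

\begin{theorem}\label{thm-sharp}
Fix $n\ge1$, the parameters $\rho,\mu,\sigma,\lambda$, and $\alpha_0,\dots,\alpha_n$. There are $\theta,c_0,c_1>0$ with the following property. Let $\theta_{i,i+1}=\theta$ for $i<n$, let all other rates vanish, and let $\beta_i=R^i$. Then, for all sufficiently large $R$, there are exactly $n+1$ waiting intervals. Between any two consecutive ones lies an open interval on which $h<0$ and the firm enters immediately.
\end{theorem}

If $\alpha_0\ge\dots\ge\alpha_n$, every arrival in this example lowers the profit at every price. Taking $n=1$ and $\alpha_0=1\ge\alpha_1$ gives an instance of the original model. There $\psi$ cannot equal $0$, $J$ and $V_0$ on three consecutive intervals. Indeed, both waiting intervals would lie in the middle piece, where $(L-r)\psi=c$, whereas $(L-r)\psi-c=h<0$ on an interval between them. Hence Proposition 4.1 of \citet{LL} needs an additional hypothesis, such as that of Proposition \ref{prop-one}.

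The picture changes if several competitors can arrive together.

\begin{theorem}\label{thm-batch}
Let $\mathcal M(n)$ be the largest number of waiting intervals among all models of Section \ref{sect-form} with $\theta_{ij}=0$ for $j<i$. Then
\[
\lfloor n/3\rfloor^2\le\mathcal M(n)\le(n+1)^2+1.
\]
\end{theorem}

For example, $\mathcal M(12)\ge16$, so the hypothesis of Theorem \ref{thm-main} cannot be dropped. In the construction, the market settles into one of $m$ final states after a delay on one of $m$ time scales, and each of the $m^2$ combinations creates its own waiting interval. The profits in this construction are not monotone in the state.

\section{Concluding Remarks}\label{sect-end}

When at most $n$ competitors come and go one at a time, a startup has at most $n+1$ waiting intervals, and this is best possible. Group arrivals without departures raise the maximum to order $n^2$.

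Several questions remain. We have not found the exact value of $\mathcal M(n)$. Our counting argument uses that the chain starts from an endpoint of its state space, so it does not cover entry into a market whose incumbents may either leave or be joined by others. Nor does it cover arrivals during the incubation period. It also relies on the scale invariance of the price, so mean-reverting prices would need a further idea.

\appendix
\section{Appendix}

We use a standard change of variables. For a discount rate $s$ and $p_i=p_i(s)$, let $\widehat\phi$ be the function $x^{-p_1}\phi(x)$, regarded as a function of $x^{p_2-p_1}$. We label its argument by the corresponding $x$. Then $\widehat\phi''$ has the sign of $(L-s)\phi$. If $T$ is the exit time from a compact interval, the transform of $\E_x[e^{-sT}\phi(X_T)]$ is the chord of $\widehat\phi$ over that interval. After Section \ref{app-exit}, hats always refer to $s=r$.

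For $s>\mu$, the process $e^{-st}X_t$ tends to zero and has an integrable supremum. This justifies the passages to the limit in It\^o's formula for functions in $\mathcal D$.

\subsection{Proof of Proposition \ref{prop-exit}}\label{app-exit}

We first record the one-dimensional theory in the form we need.

\begin{lemma}\label{lem-std}
Let $s>\mu$, and let $g$ be continuous apart from finitely many jumps, with $|g(x)|\le C(1+x)$. Then $w=S_sg$ belongs to $\mathcal D$ and satisfies $\max\{(L-s)w+g,\,-w\}=0$ a.e. The first entry time into $\{w=0\}$ is optimal.
\end{lemma}

\begin{proof}
We use the following result of \citet[Section 5]{DK}. Let $\phi$ be continuous, with $\phi/x^{p_1}\to0$ at $0$ and $\phi/x^{p_2}\to0$ at $\infty$, and let $v(x)=\sup_\tau\E_x[e^{-s\tau}\phi(X_\tau)]$. Then $\widehat v$ is the least nonnegative concave majorant of $\widehat\phi$, and the first entry time into $\{v=\phi\}$ is optimal.

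Take $\phi(x)=-\E_x\int_0^\infty e^{-st}g(X_t)\,dt$. Then $\phi\in\mathcal D$, $(L-s)\phi=g$ a.e., and $w=v-\phi$. The majorant is tangent to $\widehat\phi$ on the contact set and affine on each component of its complement. It therefore has a locally Lipschitz derivative, with $(L-s)v\le0$ a.e.\ and equality on $\{v>\phi\}$. Linear growth of $w$ is clear from its definition.
\end{proof}

For affine $g$ the solution is classical \citep{DP}. If $\alpha,\beta>0$, then $S_s(\beta-\alpha x)$ vanishes for all large $x$, and $S_s(\alpha x-\beta)$ vanishes exactly for
\begin{equation}\label{classical}
x\le\frac{s-\mu}{s}\,\frac{p_1(s)}{p_1(s)-1}\,\frac\beta\alpha .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop-exit}]
Since $|S_sg-S_s\tilde g|\le\E_x\int_0^\infty e^{-st}|g-\tilde g|(X_t)\,dt$, the map \eqref{fixed} has Lipschitz constant at most $\max_i\theta_i/(\rho+\theta_i-\mu)<1$. By Lemma \ref{lem-std}, its fixed point $v$ has components in $\mathcal D$ and satisfies
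\[
\max\{(L-\rho)v_i+(Qv)_i+f_i,\,-v_i\}=0\quad\text{a.e.}
\]
It\^o's formula for $e^{-\rho t}v_{N_t}(X_t)$ shows that $v_i$ dominates the payoff of every stopping time in \eqref{defV}, with equality for the first zero of $v_{N_t}(X_t)$. Thus $v=V$.

For fixed $\tau$, the payoff in \eqref{defV} is affine and nondecreasing in $x$. Hence $V_i$ is convex and nondecreasing. It vanishes near $0$, because $V_i\le S_\rho(x\max_j\alpha_j-\min_j\beta_j)$. Never stopping yields $A_ix-K_i$, where $A_i>0$ and $(\rho-\mu)A_i=\alpha_i+(QA)_i$. Therefore
\begin{equation}\label{asym}
V_i(x)=A_ix-K_i+P_i(x),\qquad 0\le P_i(x)\le\E_{x,i}\int_0^\infty e^{-\rho t}f_{N_t}(X_t)^-\,dt .
\end{equation}
In particular $V_i>0$ for large $x$. This gives the thresholds $a_i$ and equation \eqref{odeV}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

The first two lemmas hold for arbitrary rates. By It\^o's formula,
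\begin{equation}\label{defw}
w:=\psi-V_0=S_rh,
\end{equation}
and Lemma \ref{lem-std} applies to $w$. Put $\eta(y)=e^{-y}h(e^y)$. The next lemma is a version of known facts; compare \citet{CM}.

\begin{lemma}\label{lem-W}
(a) The set $W$ contains $\{h>0\}$ and is bounded away from $0$ and $\infty$. Every component of $W$ meets $\{h>0\}$.

(b) We have $e^z\notin W$ if, for all $y_-<z<y_+$,
\begin{equation}\label{test}
\int_{y_-}^ze^{-(1-q_1)(z-y)}\eta(y)\,dy\le0\quad\text{and}\quad\int_z^{y_+}e^{-(q_2-1)(y-z)}\eta(y)\,dy\le0 .
\end{equation}
\end{lemma}

\begin{proof}
(a) Suppose that $h(x)>0$ and $w(x)=0$. Then $w'(x)=0$, and $(L-r)w\le-h<0$ a.e.\ immediately to the right of $x$. So $\widehat w$ is strictly concave there and becomes negative, which is impossible. On a component of $W$, we have $w(x)=\E_x\int_0^Te^{-rt}h(X_t)\,dt$ with $T$ the exit time, so $h$ is positive somewhere in that component.

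By \eqref{defh} and \eqref{asym}, $h(x)=-[(r-\mu)A_0+c_1]x+O(1)$. Also $h\le-c_0$ near $0$. Hence $h\le C-c_1x$ and $h\le Cx-c_0$ for some $C>0$. Comparison with the two affine problems shows that $w$ vanishes near $\infty$ and near $0$.

(b) Suppose that $e^z$ lies in the component $(e^{y_-},e^{y_+})$ of $W$. On $(y_-,y_+)$, the function $\omega(y)=e^{-y}w(e^y)$ solves
\[
\tfrac12\sigma^2(\partial_y-q_1+1)(\partial_y-q_2+1)\omega=-\eta,
\]
and $\omega=\omega'=0$ at both ends. Integrating from $y_-$ and from $y_+$ shows that the two integrals in \eqref{test} equal $-\frac12\sigma^2[\omega'-(q_2-1)\omega](z)$ and $\frac12\sigma^2[\omega'-(q_1-1)\omega](z)$, respectively. Their sum is $\frac12\sigma^2(q_2-q_1)\omega(z)>0$, a contradiction.
\end{proof}

To count the components of $\{h>0\}$, we study the curvature of $h$. Let $\Gamma_i$ be the right-continuous version of $x^2V_i''\ge0$, and set
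\begin{equation}\label{defH}
H_i=-\lambda\Gamma_i-(Q\Gamma)_i=(\theta_i-\lambda)\Gamma_i-\sum_{j\ne i}\theta_{ij}\Gamma_j\quad\text{on }[a_i,\infty),\qquad H_i=0\quad\text{on }(0,a_i).
\end{equation}

\begin{lemma}\label{lem-H}
(a) Each $H_i$ is bounded and right-continuous, and tends to $0$ at $\infty$. For $x>a_i$ we have $H_i(x-)\ge H_i(x)$.

(b) On $(a_i,\infty)\setminus\{a_j:\theta_{ij}>0\}$, the function $H_i$ has a locally Lipschitz derivative, and
\begin{equation}\label{odeH}
(L-\rho)H_i+(QH)_i=0\quad\text{a.e.}
\end{equation}

(c) If $\{h>0\}$ has at least $d\ge2$ components, there are $2d-2$ points of $(a_0,\infty)\setminus\{a_1,\dots,a_n\}$ at which, from left to right, $H_0$ has the strict signs $+,-,\dots,+,-$.
\end{lemma}

\begin{proof}
On $(a_i,\infty)$, equation \eqref{odeV} reads $\frac12\sigma^2\Gamma_i=\rho V_i-\mu xV_i'-(QV)_i-f_i$. Thus $\Gamma_i$ is continuous on $[a_i,\infty)$ and locally Lipschitz. Using the equation again, $\Gamma_i'$ is locally Lipschitz on $(a_i,\infty)$. The only possible discontinuity of $\Gamma_i$ is an upward jump from $0$ at $a_i$. The operator $x^2\,d^2/dx^2$ commutes with $L$ and annihilates $f_i$, so
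\begin{equation}\label{odeG}
(L-\rho)\Gamma_i+(Q\Gamma)_i=0\quad\text{a.e.\ on }(a_i,\infty).
\end{equation}

The function $P_i$ in \eqref{asym} is convex and tends to $0$ at $\infty$ by dominated convergence. Hence $|xP_i'(x)|\le2P_i(x/2)\to0$. Since $(L-\rho)P_i+(QP)_i=0$ for large $x$, also $\Gamma_i=x^2P_i''\to0$. Part (a) now follows from \eqref{defH}.

By \eqref{odeG}, $(L-\rho)\Gamma_j=H_j+\lambda\Gamma_j$ a.e.\ on the whole half-line, for every $j$. On the set in (b) we therefore obtain
\[
(L-\rho)H_i=-(QH)_i-\lambda\big[H_i+\lambda\Gamma_i+(Q\Gamma)_i\big]=-(QH)_i .
\]

For (c), recall that $h$ is right-continuous, and is negative on $(0,a_0)$ and near $\infty$. We can thus choose $a_0<x_1<z_1<\dots<x_d<z_d$ with $h(x_k)>0\ge h(z_k)$. By the mean value theorem, $h'$ takes the strict signs $-,+,\dots,+,-$ at $2d-1$ increasing points. On $(a_0,\infty)$, the function $h'$ is locally Lipschitz and $x^2h''=H_0$ a.e. So between consecutive ones of these points, $H_0$ has the required sign on a set of positive measure.
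\end{proof}

The following lemma is the core of the argument.

\begin{lemma}\label{lem-count}
If competitors move one at a time, then $\{h>0\}$ has at most $n^*+1$ components.
\end{lemma}

\begin{proof}
\emph{Step 1: a planar picture.} Put $b_0=a_0$, $b_i=\max(a_{i-1},a_i)$ for $1\le i\le n$, and $b_{n+1}=b_n$. Let $b_i^-$ and $b_i^+$ be the minimum and maximum of $b_i$ and $b_{i+1}$. Then $b_i^-\ge a_i$. Moreover, if $a_{i-1}$ or $a_{i+1}$ exceeds $a_i$, it belongs to $\{b_i,b_{i+1}\}$. Thus Lemma \ref{lem-H}(b) applies on $[b_i^-,\infty)\setminus\{b_i,b_{i+1}\}$.

Call $[b_i^-,\infty)\times\{i\}\subset\mathbb R^2$ \emph{line $i$}, and attach the value $H_i(x)$ to its point $(x,i)$. A \emph{path} is a finite concatenation of segments of these lines and of full vertical segments $\{x\}\times[i-1,i]$ with $1\le i\le n$ and $x>b_i$. It is \emph{positive} if the values at all its points on the lines are positive. \emph{Negative} paths are defined likewise. A positive path and a negative path are disjoint.

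The \emph{terminals} of line $i$ are the corners $(b_i,i)$ and $(b_{i+1},i)$, which may coincide, and possibly a middle terminal. The middle terminal is present when $b_i^-<b_i^+$ and $H_i(b_i^+-)\ne0$. It is a fixed point $(x,i)$ with $b_i^-<x<b_i^+$ such that $H_i$ has the sign of $H_i(b_i^+-)$ throughout $[x,b_i^+)$. By Lemma \ref{lem-H}(a), $H_i(b_i^+)>0$ implies $H_i(b_i^+-)>0$ when $b_i^-<b_i^+$. Consequently,
\begin{equation}\label{forbid}
\text{the terminals of one line never carry the signs }+,-,+\text{ in this order.}
\end{equation}
Line $n$ has only one terminal.

\emph{Step 2: a point of line $0$ with nonzero value is joined to a terminal by a path of the same sign.} Suppose that the value is positive; otherwise apply the argument to $-H$. Let $\mathcal C$ be the set of points on the lines that can be reached from the given point by positive paths. Let $M>0$ be the supremum of the values on $\mathcal C$. By Lemma \ref{lem-H}(a), $M$ is finite, and there are $i$ and $(x_k,i)\in\mathcal C$ with $H_i(x_k)\to M$ and $x_k\to\bar x<\infty$.

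Suppose that $\bar x\notin\{b_i,b_{i+1}\}$. By continuity, a neighborhood of $(\bar x,i)$ in line $i$ lies in $\mathcal C$, and $H_i$ has a local maximum $M$ at $\bar x$. Take $x$ near $\bar x$ and a state $j=i\pm1$. If $x<a_j$, then $H_j(x)=0$. Otherwise $x>\max(a_i,a_j)$ and a vertical segment joins $(x,i)$ to $(x,j)$, so either $H_j(x)\le0$ or $(x,j)\in\mathcal C$. In every case $H_j(x)\le M$. By \eqref{odeH},
\[
LH_i\ge(\rho+\theta_i)H_i-\theta_iM\ge\rho M/2\quad\text{a.e.\ near }\bar x.
\]
As $H_i'$ is continuous and $H_i'(\bar x)=0$, the function $H_i$ is strictly convex near $\bar x$. This contradicts the local maximum.

Hence $\bar x\in\{b_i,b_{i+1}\}$. If $x_k\ge\bar x$ infinitely often, right-continuity puts the corner $(\bar x,i)$ in $\mathcal C$. If not, then $\bar x=b_i^+>b_i^-$ and $H_i(b_i^+-)=M$, so the middle terminal is in $\mathcal C$.

\emph{Step 3: the paths keep their order.} Suppose that $\{h>0\}$ has at least $d\ge2$ components, and let $x_1<\dots<x_{2d-2}$ be the points given by Lemma \ref{lem-H}(c). Join $(x_k,0)$ to a terminal $t_k$ as in Step 2, and prepend the segment $\{x_k\}\times[-1,0]$. For $\Lambda$ large, all these curves lie in
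\[
\Omega=\bigcup_{i=0}^n\,[b_i,\Lambda]\times[i-1,i].
\]
This polygon is homeomorphic to a closed disc. Its boundary contains the staircase with successive vertices
\[
(b_0,-1),\ (b_0,0),\ (b_1,0),\ (b_1,1),\ (b_2,1),\ \dots,\ (b_n,n).
\]
All terminals lie on the staircase, and we order them along it. The terminals of each line are consecutive in this order, and the terminal of line $n$ is the last.

The $k$th and $(k+1)$st curves have opposite signs, so they are disjoint and $t_k\ne t_{k+1}$. If $t_{k+1}$ preceded $t_k$, the points $(x_{k+1},-1)$, $(x_k,-1)$, $t_{k+1}$, $t_k$ would occur on $\partial\Omega$ in this cyclic order. But two curves in a closed disc that join interlaced pairs of boundary points must meet. Therefore $t_1,\dots,t_{2d-2}$ are strictly increasing, and they carry the signs $+,-,\dots,+,-$.

\emph{Step 4: counting.} By \eqref{forbid}, the $d-1$ positive terminals $t_1,t_3,\dots$ lie on different lines. Each is followed by a negative terminal, so none lies on line $n$. If $\theta_i\le\lambda$, then $H_i\le0$ by \eqref{defH}, so no positive path from line $0$ reaches line $i$ or any later line. The positive terminals thus lie on lines $0,\dots,n^*-1$, and $d-1\le n^*$.
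\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Parts (i) and (ii) follow from Lemmas \ref{lem-std}, \ref{lem-W}(a) and \ref{lem-count}.

For (iii), let $(J,l,u)$ and $(\tilde J,\tilde l,\tilde u)$ be two solutions for the same pair $j<k$. Since $(L-r)(J-V_0)=-h$, the function $\widehat J-\widehat V_0$ is convex on $G_j$. It has a double zero at $l$, so $J\ge V_0$ on $G_j$. Likewise $\tilde J\ge V_0$ on $G_j$. Thus $J-\tilde J$ is nonpositive at $l$ and nonnegative at $\tilde l$, and has a zero in $G_j$. For the same reason it has a zero in $G_k$. A combination of $x^{q_1}$ and $x^{q_2}$ with two zeros vanishes, so $J=\tilde J$. By convexity, $J=V_0$ between $l$ and $\tilde l$, and between $u$ and $\tilde u$. Hence $F_{jk}$ is well defined.

By It\^o's formula, $F_{jk}$ is the payoff in \eqref{defpsi} of the exit time from $(l,u)$, so $F_{jk}\le\psi$. Conversely, let $(l,u)$ be a waiting interval. By Lemma \ref{lem-std}, $\psi$ has the form \eqref{defJ} on it, and \eqref{fit} holds. By Lemma \ref{lem-W}(a), $l\in G_j$ and $u\in G_k$ for some $j<k$. So $\psi=F_{jk}$ on $(l,u)$. Since $\psi=V_0$ outside $W$, we obtain \eqref{formula}.
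\end{proof}

\subsection{Proof of Proposition \ref{prop-one}}

\begin{proof}
Write $\theta=\theta_{01}$. We first show that $h$ is strictly decreasing on $[a_0,\infty)$. If $\theta\le\lambda$, this is clear from $h=-f_0-(\lambda-\theta)V_0-\theta V_1-c$. If $a_0\ge a_1$, then $\Delta=V_0-V_1$ solves $(L-\rho-\theta)\Delta=f_1-f_0$ on $(a_0,\infty)$ and has linear growth. Hence
\[
\Delta(x)=Cx^{p_1(\rho+\theta)}+\frac{\alpha_0-\alpha_1}{\rho+\theta-\mu}\,x+C'.
\]
So $\Delta'$ moves monotonically from $-V_1'(a_0)\le0$ to $(\alpha_0-\alpha_1)/(\rho+\theta-\mu)$. This gives $\theta\Delta'<\alpha_0$, and $h'=-\alpha_0+\theta\Delta'-\lambda V_0'-c_1<0$.

The inequality in (I) says that $h(a_0)>0$. In that case $d=1$, so $W$ is a single interval containing $a_0$, and its endpoints solve \eqref{LLsys}. In case (II) we have $h\le0$, so $W$ is empty.

Now take any solution of \eqref{LLsys} with $0<c^*<e^*$, and put $v=J-V_0$. Then $\widehat v''$ has the sign of $-h$, and $\widehat v=\widehat v'=0$ at $e^*$. Suppose that $c^*>a_0$. Then $\widehat v<0$ and $\widehat v'<0$ at $c^*$. On $(c^*,e^*)$, the function $\widehat v'$ first decreases and then increases, where either phase may be absent. So $\widehat v'\le0$ throughout, which contradicts $\widehat v(c^*)<\widehat v(e^*)$.

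Thus $c^*\le a_0$, and \eqref{fit} holds. The function $\widehat v'$ vanishes at both ends, has integral zero, and is not identically zero. It therefore takes both signs, and $h$ changes sign at least twice on $(c^*,e^*)$. This is impossible in case (II). In case (I) it forces $c^*\in G_0$ and $e^*\in G_1$, so $J$ is unique by the proof of Theorem \ref{thm-main}(iii). Finally, $\widehat v$ is strictly convex on $G_0$ and on $G_1$, so it has at most one double zero in each.
\end{proof}

\subsection{Proof of Corollary \ref{cor-lambda}}

\begin{proof}
Let $\lambda'>\lambda$. By \eqref{defw} and Lemma \ref{lem-std}, $\psi_\lambda\in\mathcal D$ and $(L-\rho-\lambda)\psi_\lambda\le c$ a.e. Since $\psi_\lambda\ge V_0\ge0$, also $(L-\rho-\lambda')\psi_\lambda\le c$ a.e., and It\^o's formula gives $\psi_\lambda\ge\psi_{\lambda'}$. The claim about $W$ follows because $V_0$ does not depend on $\lambda$.
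\end{proof}

\subsection{Proof of Theorem \ref{thm-sharp}}

\begin{proof}
We choose $\theta$, then $c_0$ and $c_1$, and finally $R$.

\emph{Step 1: auxiliary problems.} For $0\le j\le n$, let $U_j$ be the value \eqref{defV} in state $0$ when the profit is $\alpha_ix$ in states $i<j$, $\alpha_jx-1$ in state $j$, and zero in later states. For $i<n$ and continuous $\phi$ of linear growth,
\[
\theta\,\E_{x,0}\int_0^\infty e^{-\rho t}\phi(X_t)\ind_{\{N_t=i\}}\,dt=\int_0^\infty\theta e^{-\theta t}\frac{(\theta t)^i}{i!}\,e^{-\rho t}\,\E_x\phi(X_t)\,dt\longrightarrow\phi(x)
\]
as $\theta\to\infty$. It follows that, for $j<n$,
\[
\theta U_j(x)\longrightarrow x\sum_{i<j}\alpha_i+(\alpha_jx-1)^+ .
\]
For the upper bound, replace the profits by their positive parts. For the lower bound, stop either on reaching state $j$ or on leaving it. The limit has a convex kink at $x_j=1/\alpha_j$, so its transform lies strictly below a short chord there.

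For $j=n$ it is optimal not to stop before the hitting time $\zeta$ of state $n$. Hence
\[
U_n(x)=O(x/\theta)+\E_x\big[e^{-\rho\zeta}U(X_\zeta)\big]\longrightarrow U(x),\qquad U=S_\rho(\alpha_nx-1).
\]
Let $x_n$ be the largest zero of $U$. The transform of $U$ lies strictly below a chord at $x_n$.

We can therefore fix exit times $T_j$ from compact intervals around the $x_j$, and then $\theta$, so that $\E_{x_j}[e^{-rT_j}U_j(X_{T_j})]>U_j(x_j)$ for all $j$. Pointwise convergence suffices for this, since $X_{T_j}$ takes two values. We then fix $c_0,c_1>0$ so small that
\begin{equation}\label{strict}
\E_{x_j}\left[-\int_0^{T_j}e^{-rt}c(X_t)\,dt+e^{-rT_j}U_j(X_{T_j})\right]>U_j(x_j),\qquad 0\le j\le n .
\end{equation}

\emph{Step 2: scaling.} The function $V_i(sx)/s$ is the value in state $i$ for the fixed costs $R^k/s$, $0\le k\le n$. Take $s=R^j$ or $s=R^{j+1/2}$, and let $R\to\infty$. The chain never returns from the states above $j$. So replacing their profits by zero changes the values by at most
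\[
\E_x\int_0^\infty e^{-\rho t}\big(X_t\max_k\alpha_k-R^{1/2}\big)^+dt,
\]
which tends to $0$ locally uniformly in $x$. Deleting the fixed costs that are at most $R^{-1/2}$ changes the values by at most $R^{-1/2}/\rho$. Thus, locally uniformly in $x$,
\begin{equation}\label{limits}
R^{-j}V_0(R^jx)\to U_j(x),\qquad R^{-j-1/2}V_i(R^{j+1/2}x)\to A_i^{(j)}x .
\end{equation}
Here $A_i^{(j)}x\ge0$ is the value in state $i$ of receiving $\alpha_kX_t$ in the states $k\le j$ and nothing afterwards. In particular, $(\rho+\theta-\mu)A_0^{(j)}=\alpha_0+\theta A_1^{(j)}$.

\emph{Step 3: waiting and stopping points.} We have $c(sx)/s\le c(x)$ for $s\ge1$. So \eqref{strict} and \eqref{limits} give $R^jx_j\in W$ for all $j$, once $R$ is large.

On $[a_0,\infty)$ we have $h\le1+\theta V_0$, and $V_0\le S_\rho(x\max_k\alpha_k-1)$. The latter inequality bounds $V_0(x)/x$ above and $a_0$ below, uniformly in $R\ge1$. Hence $\eta\le C$ with $C$ independent of $R$.

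Let $j<n$ and $s=R^{j+1/2}$. By \eqref{limits}, the second expression in \eqref{defh}, evaluated at $sx$ and divided by $s$, converges locally uniformly to $-[(r-\mu)A_0^{(j)}+c_1]x$. So for each fixed $M$ and all large $R$, we have $\eta(y)\le-c_1/2$ for $|y-\log s|\le M+1$. Choose $M$ such that
\[
\tfrac12c_1(1-e^{-\kappa M})>Ce^{-\kappa M}\qquad\text{for }\kappa\in\{1-q_1,\ q_2-1\}.
\]
Then \eqref{test} holds whenever $|z-\log s|\le1$. The interval $(s/e,se)$ thus lies outside $W$. On it $h<0$, and $V_0>0$ by \eqref{limits}.

For large $R$, these $n$ intervals separate the $n+1$ points $R^jx_j$. So there are at least $n+1$ waiting intervals, and by Theorem \ref{thm-main} there are no more.
\end{proof}

\subsection{Proof of Theorem \ref{thm-batch}}

\begin{proof}[Proof of the upper bound]
The thresholds cut $(a_0,\infty)$ into at most $n+1$ open intervals. On each of them, \eqref{odeG} and backward induction on $i$ show that $\prod_{j\ge i}(L-\rho-\theta_j)$ annihilates $\Gamma_i$. Hence $H_0$ is annihilated by a product of $2n+2$ factors $x\frac{d}{dx}-p$ with real $p$. By Rolle's theorem, it either vanishes identically on the interval or has at most $2n+1$ zeros there. So each interval contains at most $2n+2$ of the points in Lemma \ref{lem-H}(c), and $2d-2\le(n+1)(2n+2)$. Lemma \ref{lem-W}(a) completes the proof.
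\end{proof}

\begin{proof}[Proof of the lower bound]
Since unreachable states can be added freely, we may take $n=3m$ with $m\ge1$. Fix $\mu$ and $\sigma$, and put $\nu=\mu+\sigma^2/2$. We choose $R$ large, then $\delta=\rho-\mu$ small, and then $\varepsilon$ small.

\emph{Step 1: the model.} For $1\le j,k\le m$, let
\[
\Sigma=\sum_{i=1}^mR^i,\qquad \vartheta_j=\nu R^{-j}+\tfrac12\sigma^2R^{-2j},\qquad y_k=kR^{m+1}.
\]
The nonzero rates are
\[
\theta_{0,j}=R^j/\Sigma,\qquad\theta_{j,m+j}=\vartheta_j,\qquad\theta_{m+j,2m+k}=\vartheta_j/m .
\]
In the absorbing state $2m+k$, the profit is $\delta x-C_\delta e^{y_k}$, where $C_\delta=\rho(p_1(\rho)-1)/p_1(\rho)$. By \eqref{classical}, $a_{2m+k}=e^{y_k}$. As $\delta\to0$ we have $p_1(\rho)\to-2\mu/\sigma^2$, so $C_\delta\to\nu$. In the transient states the profit is $\varepsilon(x-1)$. We set $\lambda=\varepsilon$ and $c_1=\chi/4$, where $\chi=\nu/(m\Sigma)$. The constant $c_0$ is chosen below. Define
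\[
\gamma(s)=se^{-s}\ind_{\{s>0\}},\qquad\Phi(y)=\sum_{k=1}^m\sum_{j=1}^m\gamma\Big(\frac{y_k-y}{R^j}\Big).
\]

\emph{Step 2: comparison of $\eta$ with $\Phi$.} We claim that, for all large $R$, we can choose $\delta$, $\varepsilon$ and $c_0$ so that
\begin{equation}\label{etaPhi}
\eta\le\chi\,(\Phi-\tfrac15)\ \text{ on }\mathbb R,\qquad\eta(y_k-R^j)>0\ \text{ for all }j,k .
\end{equation}

Let $V^\circ$ denote the values with zero profit in the transient states. Then $V_0^\circ(x)=\E_{x,0}[e^{-\rho T}V_{N_T}(X_T)]$, where $T$ is the absorption time, and $(L-\rho)V_0^\circ=-(QV^\circ)_0$. In the absorbing states $V_i'$ and $x^2V_i''$ are bounded, and $L$ commutes with dilations. We may thus apply $L-\rho$ under the expectation. Tilting the Gaussian law of $B_T$ given $T$, we obtain
\[
\xi(y):=e^{-y}(L-\rho)V_0^\circ(e^y)=\E\Big[e^{-\delta T}\big(C_\delta e^{-(y+D-y_I)}-\delta\big)\ind_{\{y+D>y_I\}}\Big].
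\]
Here $D=\nu T+\sigma B_T$, and $I$ is uniform on $\{1,\dots,m\}$ and independent of $(T,D)$. As $\delta\to0$, the function $\xi$ converges uniformly to $(\nu/m)\sum_k\pi(y_k-y)$, where $\pi$ is the density of $D-E$ and $E$ is an independent standard exponential variable.

Consider the increment of $\nu t+\sigma B_t$ over an exponential time of rate $\vartheta_j$. Its moment generating function is
\[
\frac{\vartheta_j}{\vartheta_j-\nu s-\sigma^2s^2/2}=\frac{R^{-j}}{R^{-j}-s}\cdot\frac{\kappa_j}{\kappa_j+s},\qquad\kappa_j=R^{-j}+\frac{2\nu}{\sigma^2}.
\]
So it is the difference of independent exponential variables with means $R^j$ and $1/\kappa_j$. Given that the first jump is to $j$, we can therefore write $D-E=R^j\Xi+Z_j$ in law. Here $\Xi$ has density $\gamma$, the variable $Z_j$ is independent of $\Xi$, and $\E|Z_j|$ is bounded uniformly in $R$. Since $\gamma$ is $1$-Lipschitz,
\[
\pi(s)=\sum_{j=1}^m\frac{R^j}{\Sigma}\,R^{-j}\,\E\gamma\Big(\frac{s-Z_j}{R^j}\Big)=\frac1\Sigma\Big(\sum_{j=1}^m\gamma(s/R^j)+O(1/R)\Big)
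\]
uniformly in $s$. For each large $R$ we can thus fix $\delta$ so that $|\xi-\chi\Phi|\le\chi/40$ on $\mathbb R$.

Next, $|V_i-V_i^\circ|\le\varepsilon(x/\delta+1/\rho)$. By \eqref{defh}, there is $C_*>0$, independent of $\varepsilon\le1$ and of $c$, with
\[
|h(x)+c(x)-x\,\xi(\log x)|\le C_*\varepsilon(1+x)\qquad\text{for }x\ge a_0 .
\]
Set $c_0=C_*\varepsilon$. Then $\eta\le\xi-\chi/4+C_*\varepsilon$ for $y\ge\log a_0$, while $\eta\le-\chi/4$ for $y<\log a_0$. This gives the first part of \eqref{etaPhi} for small $\varepsilon$. Since $V_0\to V_0^\circ>0$ as $\varepsilon\to0$, the finitely many points $y_k-R^j$ eventually exceed $\log a_0$. At these points $\Phi\ge1/e$, so $\eta$ tends to a limit of at least $\chi(1/e-1/40-1/4)>0$. This proves \eqref{etaPhi}.

\emph{Step 3: separation.} By Lemma \ref{lem-W}(a), the $m^2$ prices $\exp(y_k-R^j)$ lie in $W$. For large $R$, any two consecutive ones are separated by a price $e^z$ with $z=y_k-\ell$ and $\ell=R^{j+1/2}$, for some $1\le j,k\le m$. It remains to check \eqref{test} at such a point $z$. As $R\to\infty$, the term of $\Phi$ with indices $(k',j')$ behaves as follows.
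\begin{itemize}
\item If $k'<k$, it vanishes on $[z-\ell/2,\infty)$.
\item If $k'=k$ and $j'>j$, it is at most $\frac32R^{-1/2}$ on $[z-\ell/2,\infty)$.
\item If $k'=k$ and $j'\le j$, it is uniformly $o(1)$ on $[z-\ell/2,z+\ell/2]$, and its total integral is $R^{j'}=o(\ell)$.
\item If $k'>k$, it is uniformly $o(1)$ on $(-\infty,y_k+R^{m+1}/2]$, and its total integral is $R^{j'}=o(R^{m+1})$.
\end{itemize}
For large $R$ it follows that $\Phi\le1/10$ on $[z-\ell/2,z]$, and that $\int_z^y\Phi\le(y-z)/10$ for every $y>z$.

By \eqref{etaPhi}, $\int_z^y\eta\le0$ for all $y>z$. Integration by parts against the positive decreasing weight gives the second inequality in \eqref{test}. For the first, we have $\eta\le-\chi/10$ on $[z-\ell/2,z]$ and $\eta\le\chi m^2$ everywhere. Since $1-q_1>1$, the inequality holds as soon as $m^2e^{-\ell/2}<(1-e^{-\ell/2})/10$. None of the conditions on $R$ involves $\delta$ or $\varepsilon$. Hence $e^z\notin W$, and there are at least $m^2$ waiting intervals.
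\end{proof}

\end{document}
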